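# Counterfactual Sensitivity with Many Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Christensen and Connault (2023) bound counterfactuals over a divergence neighborhood of radius $\delta$ around a parametric distribution of latent variables, given finitely many moments. We ask how the radius trades off against the number of moments. We study an additive random utility model with a linear index and a fixed number $J\ge2$ of goods. Shares are observed exactly in $S$ i.i.d. markets with continuous covariates, the true taste distribution is smooth, and counterfactual markets lie inside the covariate support. For neighborhoods centered at the truth, we give upper and lower bounds on the width of the counterfactual interval at every radius. Up to powers of $\log S$, the width for a market share is $\sqrt{\delta/S}$ until $\delta=1/S$, and it grows only subpolynomially thereafter. The width for a welfare change grows like $\delta^{1/J}/S$ between $\delta=1/S$ and $\delta=1$. In particular, the sharp nonparametric bounds have no curse of dimensionality in their rate. Their width is $S^{-1}\exp\{\Theta(\sqrt{\log S\log\log S})\}$ for shares and $S^{-1}$, up to logarithms, for welfare.

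## 1 Introduction

A sensitivity analysis reports how far a conclusion can move when an assumption is relaxed by a stated amount. In Christensen and Connault (2023), henceforth CC, the assumption is a parametric distribution of latent variables, and the amount is the radius $\delta$ of a $\phi$-divergence neighborhood. Their first example is discrete choice with finitely many covariate values, which we call markets. Finiteness makes their dual program finite-dimensional. It is also why there is anything to analyze, since a continuum of markets would identify demand and welfare changes on its support.

The width of CC's bounds thus depends on two quantities, the radius $\delta$ and the number of markets $S$. This paper asks how they interact. Is $\delta=0.01$ still a small relaxation when the model must fit many markets? Does a fixed neighborhood make the bounds shrink faster than they would with no neighborhood at all?

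We answer these questions when markets are drawn independently with continuous covariates, shares are observed exactly, the true distribution is smooth, and the counterfactual interpolates. The index coefficients may be unknown. When the neighborhood is centered at the truth, the widths are as follows, up to powers of $\log S$.

| Radius | Market share | Welfare change |
|---|---|---|
| $\delta\le 1/S$ | $\delta^{1/2}S^{-1/2}$ | $\delta^{1/2}S^{-1/2-1/J}$ |
| $1/S\le\delta\le1$ | $S^{-1}\exp\{\Theta(\sqrt{\log(S\delta)\log\log S})\}$ | $\delta^{1/J}S^{-1}$ |
| $1\le\delta\le\infty$ | $S^{-1}\exp\{\Theta(\sqrt{\log S\log\log S})\}$ | $S^{-1}$ |

The table is the same for every divergence that is locally quadratic. It shows that the natural unit for $\delta$ is $1/S$. At that radius the share bounds are already as wide as the nonparametric bounds, up to a factor $S^{o(1)}$.

The last row may be the most surprising. The observed price vector nearest to the counterfactual is at distance about $S^{-1/J}$, and bounds based only on convexity of the surplus function are at least about that wide. The sharp bounds have width $S^{-1+o(1)}$ for every fixed $J$, although the competing distributions may have arbitrarily rough densities.

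The main idea is that positivity of probabilities substitutes for smoothness. A competing distribution function is hard to approximate only near boxes that carry too much mass. Because mass is nonnegative, each such box forces a discrepancy from the truth on a much larger set, which random markets detect. Iterating this observation gives the upper bounds. The lower bounds come from explicit perturbations that preserve every share in every observed market.

**Related literature.** CC show that their bounds approach the nonparametric bounds as $\delta\to\infty$, and they derive a local expansion as $\delta\downarrow0$. Chen (2025) gives a large-radius rate in a related dynamic setting. These results hold the moments fixed. Manski (2007), Kitamura and Stoye (2019), and Tebaldi, Torgovitsky, and Yang (2023) characterize sharp counterfactual bounds from finitely many choice situations. Chiong, Hsieh, and Shum (2017) use cyclic monotonicity. We know of no earlier rate in the number of markets for CC's bounds, or for the sharp bounds with several goods.

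The closest mathematical work concerns mixed smoothness. We use the hyperbolic cross approximation of Smolyak (1963). Marshall (2019) and Krieg and Ullrich (2021) show that random samples nearly attain its $L^2$ accuracy, and Dai and Prymak (2026) study uniform norms of hyperbolic cross polynomials at random points. Those results assume a smoothness bound or a finite-dimensional space, neither of which is available here. Blei, Gao, and Li (2007) and Fang, Guntuboyina, and Sen (2021) show that distribution functions escape the curse of dimensionality in $L^2$ entropy and average regression risk. Our problem requires control at a given point, jointly in the radius and an unknown index. We also borrow the least squares stability argument of Cohen, Davenport, and Leviatan (2013), the counting argument of Blumer et al. (1987), and the link between surplus and density in Daly and Zachary (1978).

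**Outline.** Section 2 states the model and main results. Section 3 discusses their interpretation, and Section 4 concludes. Appendices A and B prove the upper and lower bounds.

## 2 Main Results

### 2.1 Setup

There are $J\ge2$ goods and an outside option. A market is $x=(p,w)$, with prices $p\in\mathbb R^J$ and characteristics $w\in\mathbb R^{J\times d}$. Net prices are $y(x,\theta)=p-w\theta$ for $\theta\in\Theta\subset\mathbb R^d$. Option $j$ gives utility $U_j-y_j$, where $U_0=y_0=0$. The distribution $F$ of $U=(U_1,\dots,U_J)$ has a Lebesgue density $f$ and is common to all markets. Let $\sigma_j(y;F)$ be the probability that $j$ is chosen.

Shares in markets $x_1,\dots,x_S$ are generated by $(\theta_0,F_0)$. Call $(\theta,F)$ *feasible* if $\theta\in\Theta$ and

$$\sigma_j(y(x_i,\theta);F)=\sigma_j(y(x_i,\theta_0);F_0),\qquad 1\le i\le S,\quad 0\le j\le J.\tag{1}$$

As in CC's Example 2.1, these are moment equalities. We consider the share of a given option $j$ in a new market $x^a$, and the welfare change between two markets:

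$$\kappa^{\rm sh}=\sigma_j(y(x^a,\theta);F),\qquad \kappa^{\rm we}=\mathbb E^F\Big[\max_{0\le k\le J}\big(U_k-y_k(x^a,\theta)\big)-\max_{0\le k\le J}\big(U_k-y_k(x^b,\theta)\big)\Big].$$

Let $\mathcal N_\delta=\{F:D_\phi(F\|F_*)\le\delta\}$, where $D_\phi(F\|F_*)=\int\phi(dF/dF_*)\,dF_*$. For $\delta=\infty$ we allow all distributions with a density. CC's bounds $\underline\kappa_\delta$ and $\overline\kappa_\delta$ are the infimum and supremum of the counterfactual over feasible pairs with $F\in\mathcal N_\delta$. We write $W_\delta^{\rm sh}$ and $W_\delta^{\rm we}$ for the widths $\overline\kappa_\delta-\underline\kappa_\delta$.

**Assumption X.** (i) The $x_i$ are i.i.d. on a compact convex set $\mathcal X$, on which their Lebesgue density is bounded above and away from zero. (ii) $x^a,x^b\in\operatorname{int}\mathcal X$ and $y(x^a,\theta_0)\ne y(x^b,\theta_0)$. (iii) $\Theta$ is bounded and contains $\theta_0$.

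**Assumption F.** $F_0$ has a continuous, strictly positive density $f_0$, and each $\sigma_j(\cdot\,;F_0)$ is $J$ times continuously differentiable.

**Assumption D.** $\phi:[0,\infty)\to[0,\infty]$ is convex, $\phi(1)=0$, and $\phi$ is twice continuously differentiable near $1$ with $\phi''(1)>0$.

Assumption F restricts only the truth, and holds for logit, nested logit, and nondegenerate probit. Assumption D covers Kullback–Leibler, $\chi^2$, $L^p$, and CC's hybrid divergence.

Throughout, $L=\log S$, and "wpa1" means with probability approaching one as $S\to\infty$. Positive constants $c$ and $C$ may depend on the objects in the assumptions, including $J$.

### 2.2 Sensitivity Curves

Define

$$a_\gamma(n)=\begin{cases}\sqrt n,&n\le1,\\ \exp\big(\gamma\sqrt{\log n\,\log L}\big),&n\ge1,\end{cases}\qquad\qquad b(n)=\min\{n^{1/2},n^{1/J}\}.$$

**Theorem 2.1.** *Let Assumptions X, F, and D hold and let $F_*=F_0$. There are constants $c,C$ such that, wpa1, the following holds for all $\delta\in(0,\infty]$ simultaneously, with $n=S\min\{\delta,1\}$:*

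$$L^{-C}a_c(n)\le S\,W^{\rm sh}_\delta\le L^{C}a_C(n),\qquad\qquad L^{-C}b(n)\le S^{1+1/J}\,W^{\rm we}_\delta\le L^{C}b(n).$$

The upper bounds follow from an inequality that involves no neighborhood. Let $H^2=\int(\sqrt f-\sqrt{f_0})^2\le2$ be the squared Hellinger distance from $F$ to the truth.

**Theorem 2.2.** *Let Assumptions X and F hold. There is a constant $C$ such that, wpa1, every feasible $(\theta,F)$ satisfies*

1. $|\theta-\theta_0|\le L^CH/S$;
2. $|\kappa^{\rm sh}(\theta,F)-\kappa^{\rm sh}(\theta_0,F_0)|\le L^C\,a_C(SH^2)\,S^{-1}$;
3. $|\kappa^{\rm we}(\theta,F)-\kappa^{\rm we}(\theta_0,F_0)|\le L^C\,b(SH^2)\,S^{-1-1/J}$.

**Remark 2.1.** The distributions used for the lower bounds keep $\theta=\theta_0$ and have the same means and covariances as $F_0$, when these exist (Lemma B.1). Theorem 2.1 is therefore unchanged if $\theta_0$ is known, or if those moments are normalized to their true values.

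### 2.3 Nonparametric Bounds and Misspecified Centers

The last row of the table does not require the neighborhood to be centered at the truth.

**Corollary 2.1.** *Let Assumptions X and F hold. Suppose either that $\delta=\infty$, or that $\delta>D_\phi(F_0\|F_*)$ is fixed, $F_*$ has a continuous positive density, and $\phi$ is convex and finite on $(0,\infty)$. Then, wpa1,*

$$S^{-1}e^{c\sqrt{L\log L}}\le W_\delta^{\rm sh}\le S^{-1}e^{C\sqrt{L\log L}},\qquad\qquad S^{-1}L^{-C}\le W_\delta^{\rm we}\le S^{-1}L^{C}.$$

## 3 Interpreting the Results

### 3.1 Local and Global Sensitivity

CC measure local sensitivity by $s=\lim_{\delta\downarrow0}W_\delta^2/(4\delta)$, and approximate the width over small neighborhoods by $2\sqrt{\delta s}$. Under the conditions of Theorem 2.1, $s$ is of order $S^{-1}$ for shares and $S^{-1-2/J}$ for welfare, up to logarithms. The same holds for the upper and lower limits if the limit does not exist.

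At fixed $\delta$, the local approximation therefore overstates the share width by a factor $S^{1/2+o(1)}$, and it is far wider than the nonparametric interval. For welfare the factor is $S^{1/2-1/J+o(1)}$. The linearization ignores nonnegativity of the density, which is what drives Theorem 2.2.

### 3.2 Estimated Shares

CC's projection confidence sets replace moment equalities by intervals. Our upper bounds are stable under this relaxation.

**Proposition 3.1.** *Let Assumptions X and F hold. Wpa1, for every $\eta\ge0$ and every $(\theta,F)$ with $\theta\in\Theta$ that satisfies each equation in (1) to within $\eta$, both counterfactuals are within $e^{C\sqrt{L\log L}}(\eta+1/S)$ of their true values.*

### 3.3 Where the Rate Comes From

The rate uses more of the random utility model than convexity of the surplus function. Wpa1, the ball of radius $(SL)^{-1/J}$ around $y(x^a,\theta_0)$ contains no observed net price vector. The true surplus has a positive definite Hessian on that ball, so adding a bump with small second derivatives preserves convexity. The bump changes no observed share, and it can move the counterfactual share by $c(SL)^{-1/J}$.

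The design also matters. Suppose that net prices form a product grid with $N=S^{1/J}$ values per good. Take the product of staircases in Appendix B.2 on a fixed cube, with amplitude $c/N$. It preserves all observed shares and gives $W_\delta^{\rm we}\ge cS^{-1/J}$ for $F_*=F_0$ and any fixed $\delta>0$, with $c$ depending on $\delta$. Scattered prices are much more informative than a full factorial experiment of the same size.

## 4 Conclusion

In the model studied here, the meaning of a divergence radius depends on the number of markets and on the counterfactual. Share bounds acquire their nonparametric polynomial rate at $\delta=1/S$, whereas welfare bounds keep widening polynomially until $\delta$ is of order one.

The results are asymptotic for fixed $J$ and do not cover extrapolation. We have not determined the powers of $\log S$ or the constant in the exponential factor, and we do not claim that the bound on $\theta$ is sharp.

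## Appendix A Proofs of Upper Bounds

We take $S$ large. Write $A\lesssim B$ if $A\le L^CB$, where $C$ does not depend on $S$, on $(\theta,F)$, or on any running index or level. Let $|E|$ denote the volume of $E$. We use two known facts.

**(F1)** Let $\mathcal V$ be a finite-dimensional space of functions with $\sup v^2\le M\,\mathbb E[v(x_1)^2]$ for all $v\in\mathcal V$. With probability at least $1-\dim(\mathcal V)e^{-S/(8M)}$, all $v\in\mathcal V$ satisfy $S^{-1}\sum_iv(x_i)^2\ge\frac12\mathbb E[v(x_1)^2]$. This is Theorem 1.1 of Tropp (2012) applied to the Gram matrix of an orthonormal basis.

**(F2)** If $G$ is Lipschitz on a ball $B\subset\mathbb R^J$ and $y\in B$, then $|G(y)-\operatorname{avg}_BG|\le C\int_B|\nabla G(y')|\,|y-y'|^{1-J}dy'$ (Gilbarg and Trudinger, 2001, Lemma 7.16).

### A.1 Notation

Taking differences relative to option $j$ is an invertible linear change of $(U,p,w)$. It preserves the assumptions and all divergences, and it makes $j$ the outside option. So it suffices to study $\sigma_0(y;F)=F((-\infty,y])$.

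Fix $x^*=(p^*,w^*)\in\operatorname{int}\mathcal X$ and put $z(x,\theta)=y(x,\theta)-y(x^*,\theta)$. The map $x\mapsto(z,w)$ has unit Jacobian. Choose $r>0$ so that, for all $\theta\in\Theta$, every market with $\|z\|_\infty\le3r$ and $|w-w^*|\le r$ lies in $\mathcal X$. Let $K=\lceil L\rceil$ and define shrinking cubes

$$Q_k=(-r_k,r_k]^J,\qquad r_k=(3-k/K)\,r,\qquad 0\le k\le2K.$$

Given a feasible pair, let $\mu$ and $\mu_0$ be the laws of $U-y(x^*,\theta)$ under $F$ and $F_0$. Set

$$\Delta=\mu-\mu_0,\qquad D(z)=\Delta((-\infty,z]),\qquad \epsilon=|\theta-\theta_0|,\qquad z_i=z(x_i,\theta).$$

Then $|D|\le\min\{1,H\}$, and (1) gives

$$D(z_i)=\epsilon\,e_\theta(x_i),\qquad e_\theta(x)=\frac{\sigma_0(y(x,\theta_0);F_0)-\sigma_0(y(x,\theta);F_0)}{|\theta-\theta_0|},\tag{2}$$

with $e_{\theta_0}=0$. Writing the numerator as an integral of $\nabla\sigma_0$ shows that the family $\{e_\theta\}$ is bounded and equicontinuous on $\mathcal X$.

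The following objects are defined relative to a cube $Q=Q_k$.

*Boxes.* Boxes of shape $l\in\{0,1,\dots\}^J$ are obtained by cutting side $j$ into $2^{l_j}$ equal half-open intervals. Their order is $|l|=\sum_jl_j$. Let $\mathcal R_m$ be the set of boxes of order $m$. We only use $m\le\bar m=\lfloor\log_2S\rfloor$, so there are $\lesssim1$ shapes. Let $\hat R$ be the box $R$ with each uncut side replaced by $(-\infty,r_k]$. For a fixed shape the sets $\hat R$ are disjoint.

*Haar functions.* In one dimension, let $E_l$ average over dyadic intervals of level $l$, and set $d_0=E_0$ and $d_l=E_l-E_{l-1}$. Let

$$\Pi_m=\sum_{|l|<m+J}d_{l_1}\otimes\dots\otimes d_{l_J}.$$

This is the orthogonal projection onto a space $V_m$ spanned by at most $CL^J2^m$ orthogonal Haar functions $h$ with values in $\{0,\pm1\}$. Their supports have volume at least $c2^{-m}$, and each point lies in at most $CL^J$ of them. By Cauchy–Schwarz,

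$$\|g\|_\infty^2\le CL^J2^m\|g\|_{L^2(Q)}^2,\qquad g\in V_m.\tag{3}$$

*Simple sets.* A set is *$N$-simple* if, for some $m\le\bar m$, it equals $\{z\in Q:|\sum_ha_hh(z)|>\beta\}$ with some boxes of $\mathcal R_m$ removed. Here the $a_h$ are integers in $[-S,S]$, $\beta$ is an integer in $[0,S]$, and the number of nonzero $a_h$ plus the number of removed boxes is at most $N$. For $N\ge1$ there are at most $S^{CN}$ such sets.

Finally, let $m_0$ be the largest integer with $2^{m_0}\le S/L^{J+2}$.

### A.2 Preliminary Lemmas

**Lemma A.1.** *Wpa1, the following hold for all $\theta\in\Theta$ and all cubes $Q=Q_k$.*

1. *Each $R\in\mathcal R_{m_0}$ contains at most $L^{J+3}$ of the $z_i$.*
2. *For all $g\in V_{m_0}$,* $\;\epsilon^2+\|g\|^2_{L^2(Q)}\le CS^{-1}\sum_{i:z_i\in Q}\big(\epsilon\,e_\theta(x_i)-g(z_i)\big)^2$.
3. *Every $N$-simple set containing no $z_i$ has volume at most $NL^2/S$.*

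**Proof.** Fix a small constant $\eta_0>0$. By Arzelà–Ascoli, we can split $\Theta$ into at most $S^C$ classes, one of which is $\{\theta_0\}$, within which $\theta$ varies by at most $S^{-2}$ and $e_\theta$ varies by at most $\eta_0$ in sup norm. Pick a representative $\theta'$ of each class.

Cut each side of $Q$ into $2^{\bar m+J}$ pieces to form *cells*. All our boxes are unions of cells, and all our Haar functions are constant on cells. The *core* of a cell is the concentric cube of half its side. If $z(x,\theta')$ is in a core, then $z(x,\theta)$ is in the same cell for every $\theta$ in the class. We bound failure probabilities for one class and one cube, and a union bound then completes the proof.

*Part 1.* If $z(x_i,\theta)\in R$, then $z(x_i,\theta')$ lies in the concentric box with tripled sides. The number of such $i$ is binomial with mean at most $CL^{J+2}$. It exceeds $L^{J+3}$ with probability at most $2^{-L^{J+3}}$.

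*Part 2.* Let $T$ be the set of markets with $|w-w^*|\le r$ and $z(x,\theta')$ in a core. Consider the functions

$$v(x)=1_T(x)\big[a\,e_{\theta'}(x)-g(z(x,\theta'))\big],\qquad a\in\mathbb R,\ g\in V_{m_0},$$

with $a=0$ if $\theta'=\theta_0$. Hold $z$ fixed and move the first row of $w$ at unit speed in the direction $\theta'-\theta_0$. Then $e_{\theta'}$ increases at rate $\partial_1\sigma_0\ge c$, by Assumption F. Integrating over $w$ first gives $\mathbb E[v^2]\ge ca^2$.

Also $\mathbb E[1_Tg^2]\ge c\|g\|^2_{L^2(Q)}$, and $e_{\theta'}$ is bounded. The triangle inequality therefore gives $\mathbb E[v^2]\ge c(a^2+\|g\|^2_{L^2(Q)})$. By (3), fact (F1) applies with $M\le CS/L^2$. So the same lower bound, with $c$ halved, holds for the sample mean of $v^2$, except with probability $S^Ce^{-cL^2}$.

Take $a=\epsilon$. Replacing $\theta'$ by $\theta$ inside the brackets changes $v$ by at most $\eta_0\epsilon$. As $c$ does not depend on $\eta_0$, this error is absorbed when $\eta_0$ is small.

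*Part 3.* A $0$-simple set is empty. For $N\ge1$, the point $z(x_i,\theta')$ falls in a core of an $N$-simple set $E$ with probability at least $c|E|$. The failure probability is at most $\sum_{N\ge1}S^{CN}e^{-cNL^2}$. ∎

The next lemma is deterministic. Its second part is where positivity enters.

**Lemma A.2.** *Let $c_0=2^{-J-2}$. There is a constant $C_0\ge2$ such that the following hold on $Q_k$, for $k\ge1$ and $m\le\bar m$.*

1. *For every $z\in Q_k$,* $\;|D(z)-\Pi_mD(z)|\lesssim\sum_{R\in\mathcal R_m,\,R\ni z}|\Delta|(\hat R)$.
2. *Let $t\ge C_02^{-m}$. Then $\mu_0(\hat R)\le t$ for all $R\in\mathcal R_m$. Call $R\in\mathcal R_m$ $t$-heavy if $\mu(\hat R)>t$. For $q=1,2$,*

$$\sum_{R\ t\text{-heavy}}\mu(\hat R)^q\lesssim\frac1t\int_{Q_{k-1}}(|D|-c_0t)_+^q.$$

**Proof.** *Part 1.* Let $I_u(z)=1\{u\le z\}$, so that $D=\int I_u\,d\Delta(u)$. Fix $z$. For almost every $u$, the value $I_u(z)$ is the sum over all $l$ of the terms $(d_{l_1}\otimes\dots\otimes d_{l_J})I_u(z)$, of which finitely many are nonzero. Each term is at most $1$ in absolute value.

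The term with index $l$ vanishes unless $u\in\hat R'$, where $R'\ni z$ has shape $((l_j-1)_+)_j$. If $|l|\ge m+J$, then $R'$ has order at least $m$, so $\hat R'\subset\hat R$ for some $R\in\mathcal R_m$ containing $z$. Thus $I_u(z)-\Pi_mI_u(z)$ vanishes for $u$ outside these sets $\hat R$, and it is always at most $CL^J$ in absolute value. Now integrate.

*Part 2.* Take a box $R'$ of order $m'$. Move each finite endpoint of $\hat R'$ outward by an independent uniform amount between $0$ and $1/(6K)$ times the corresponding side of $R'$. Call the result $B$. Its finite corners lie in $Q_{k-1}$ almost surely.

The mixed derivatives of $\sigma_0(\cdot\,;F_0)$ are locally bounded, so $\mu_0(B)\le\frac14C_02^{-m'}$ for a suitable $C_0$. This gives the first claim. Moreover, $\mu(\hat R')\le\mu(B)=\mu_0(B)+\Delta(B)$, and $\Delta(B)$ is a signed sum of the values of $D$ at the finite corners. Taking expectations,

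$$\mu(\hat R')\le\tfrac14C_02^{-m'}+\sum_T\operatorname{avg}_T|D|.$$

The sum is over at most $2^J$ corner boxes $T$, each of volume $|R'|(6K)^{-J}$. For a fixed shape and type of corner, these boxes are essentially disjoint as $R'$ varies.

We may assume $t\le1$, since otherwise no box is heavy. Let $m'\le m$ be the smallest integer with $C_02^{-m'}\le t$, so that $2^{-m'}\ge t/(2C_0)$. If $\mu(\hat R')>t$, the last display gives

$$\mu(\hat R')\le2\sum_T\operatorname{avg}_T(|D|-c_0t)_+.$$

For each shape $l$ of order $m$, choose a shape $l'\le l$ of order $m'$. Group the heavy boxes of shape $l$ by the box $R'$ of shape $l'$ that contains them. For each nonempty group, $\mu(\hat R')>t$ and $\sum_R\mu(\hat R)^q\le\mu(\hat R')^q$. Apply Jensen's inequality and sum over $R'$ and $l$. ∎

From now on we work on the event of Lemma A.1.

**Lemma A.3.** *Every feasible pair satisfies $\epsilon+\|D\|_{L^2(Q_K)}\lesssim H/S$ and $\sup_{Q_{K+1}}|D|\lesssim H/\sqrt S$.*

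**Proof.** On $Q_k$, let $g=\Pi_{m_0}D$ and $A_k=\sum_{R\in\mathcal R_{m_0}}|\Delta|(\hat R)^2$. By Lemmas A.2(1) and A.1(1), both $\int_{Q_k}(D-g)^2$ and $S^{-1}\sum_{z_i\in Q_k}(D-g)^2(z_i)$ are $\lesssim A_k/S$. Then (2) and Lemma A.1(2) give

$$\epsilon^2+\|D\|^2_{L^2(Q_k)}\lesssim A_k/S.\tag{4}$$

Let $t\ge C_02^{-m_0}$. If $R$ is not $t$-heavy, Cauchy–Schwarz gives $|\Delta|(\hat R)^2\le4t\int_{\hat R}(\sqrt{d\mu}-\sqrt{d\mu_0})^2$. If $R$ is $t$-heavy, then $|\Delta|(\hat R)\le2\mu(\hat R)$. By Lemma A.2(2),

$$A_k\lesssim tH^2+t^{-1}\|D\|^2_{L^2(Q_{k-1})}.\tag{5}$$

Take $t=L^{C_1}/S$ with $C_1$ large. Combining (4) and (5),

$$\epsilon^2+\|D\|^2_{L^2(Q_k)}\le L^CH^2/S^2+e^{-2}\|D\|^2_{L^2(Q_{k-1})}.$$

Iterate $K$ times. Since $e^{-2K}\le S^{-2}$ and $|D|\le H$, the first claim follows. Then (5) gives $A_{K+1}\lesssim H^2/S$. The second claim follows from (3) and Lemma A.2(1). ∎

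Define the excess $\Psi_k(t)=\int_{Q_k}(|D|-t)_+$.

**Lemma A.4.** *There is $\Lambda=L^{C}$ such that, for every feasible pair, $1\le k\le2K$, and $t\ge\Lambda/S$:*

1. $\Psi_k(\Lambda t)\le\Lambda(St)^{-1/2}\,\Psi_{k-1}(t)$;
2. *if $\Psi_{k-1}(t)\le S^{-2}$, then $|D|\le\Lambda t$ on $Q_k$;*
3. $\Psi_K(t)\le H^2/S$.

**Proof.** The implicit constants below do not depend on $\Lambda$, which is chosen last. Let $\Lambda/S\le s\le1$, and let $m$ be the largest integer with $2^m\le\sqrt{S/s}$. For large $\Lambda$ we have $m\le\bar m$ and $s\ge C_02^{-m}$. By (2) and Lemma A.3, we also have $|D(z_i)|\le s$ for all $i$.

Put $\psi=\Psi_{k-1}(c_0s)$. By Lemma A.2(2), the number $N_1$ of $s$-heavy boxes satisfies $N_1\lesssim\psi/s^2$.

Write $\Pi_mD=\sum_hc_hh$, and let $a_h$ be $c_h/s$ rounded toward zero. Since $|c_h|\le\operatorname{avg}_{\operatorname{supp}h}|D|\le1$, we have $|a_h|\le S$. If $a_h\neq0$, the integral of $(|D|-c_0s)_+$ over the support of $h$ is at least $cs2^{-m}$. So the number $N_2$ of nonzero $a_h$ is $\lesssim2^m\psi/s$. As $1/s\le2^m$,

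$$N_1+N_2\lesssim2^m\psi/s.\tag{6}$$

By Lemma A.2(1), there is a positive integer $\beta\lesssim1$, independent of $s$, such that $|D-s\sum_ha_hh|\le\beta s$ outside the heavy boxes. Let $E$ be the set $\{|\sum_ha_hh|>\beta+1\}$ with the heavy boxes removed. It is $(N_1+N_2)$-simple. On $E$ we have $|D|>s$, so $E$ contains no $z_i$. Outside $E$ and the heavy boxes we have $|D|\le3\beta s$. Lemma A.1(3) now gives

$$\big|\{z\in Q_k:|D(z)|>3\beta s\}\big|\lesssim\frac{N_1+N_2}{S}+N_12^{-m}\lesssim\frac{\Psi_{k-1}(c_0s)}{s\sqrt{Ss}}.$$

For $s>1$ the left side is zero. Integrating over $s\ge t/c_0$ yields $\Psi_k(3\beta t/c_0)\lesssim(St)^{-1/2}\Psi_{k-1}(t)$, which proves part 1.

For part 2, take $s=t/c_0$. The claim is trivial if $s>1$. Otherwise (6) gives $N_1+N_2\lesssim(Ss)^{-3/2}$, so $N_1=N_2=0$ for large $\Lambda$. Then $|D|\le\beta s$ everywhere on $Q_k$.

Part 3 follows from $(|D|-t)_+\le D^2/t$ and Lemma A.3. ∎

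### A.3 Proofs for Sections 2 and 3

**Proof of Theorem 2.2.** Part 1 is in Lemma A.3. Put $n=SH^2\le2S$. Iterating Lemma A.4 gives, for $1\le q\le K$ and $t\ge\Lambda/S$,

$$\Psi_{K+q}(\Lambda^qt)\le\Big(\frac{\Lambda^2}{St}\Big)^{q/2}\frac{n}{S^2}.\tag{7}$$

*Part 2.* Take $x^*=x^a$. The error in the share is at most $|D(0)|+C\epsilon$. If $n\le1$, Lemma A.3 shows that this is $\lesssim\sqrt n/S$.

If $n>1$, let $q=\lceil\sqrt{\log n/\log L}\,\rceil<K$ and $t=\Lambda^2n^{2/q}/S$. The right side of (7) equals $S^{-2}$. By Lemma A.4(2),

$$|D(0)|\le\Lambda^{q+3}n^{2/q}/S\lesssim S^{-1}\exp\big(C\sqrt{\log n\log L}\big).$$

*Part 3.* We first show that

$$\|D\|_{L^J(Q_{2K})}\lesssim b(n)\,S^{-1-1/J}.\tag{8}$$

If $n\le1$, Lemma A.3 gives $\int|D|^J\le\sup|D|^{J-2}\int D^2\lesssim n^{J/2}S^{-J-1}$.

If $n>1$, let $s_0=\Lambda^{2J+2}/S$. Display (7) with $q=2J$ gives $\Psi_{2K}(s)\le(s_0/s)^JnS^{-2}$ for $s\ge s_0$. Therefore

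$$\int_{Q_{2K}}(|D|-s_0)_+^J=J(J-1)\int_{s_0}^\infty(s-s_0)^{J-2}\,\Psi_{2K}(s)\,ds\lesssim nS^{-J-1}.$$

Also $\int\min\{|D|,s_0\}^J\le s_0^{J-2}\int D^2\lesssim nS^{-J-1}$. This proves (8).

Now let $G(y)=\int[\max_k(u_k-y_k)-\max_ku_k]\,d(F-F_0)(u)$. This function is Lipschitz, with

$$\partial_jG=-\big[\sigma_j(\cdot\,;F)-\sigma_j(\cdot\,;F_0)\big].\tag{9}$$

Apply (8) and Lemma A.3 with each good in turn as the outside option. We obtain a ball around $y(x^*,\theta)$, with radius independent of $\theta$ and $S$, on which $\|\nabla G\|_{L^J}\lesssim b(n)S^{-1-1/J}$ and $|\nabla G|\lesssim H/\sqrt S$.

Split the integral in (F2) at $|y-y'|=1/S$. The inner part is $\lesssim HS^{-3/2}$. By Hölder's inequality, the outer part is at most $CL\|\nabla G\|_{L^J}$. Since $J\ge2$ implies $H/S\le Cb(n)S^{-1-1/J}$, the oscillation of $G$ on the ball is $\lesssim b(n)S^{-1-1/J}$.

Because $\Theta$ is bounded, this ball contains $y(x,\theta)$ for all $x$ in a neighborhood of $x^*$ that does not depend on $\theta$. Finitely many such neighborhoods cover the segment from $x^a$ to $x^b$. The welfare error is at most $|G(y(x^a,\theta))-G(y(x^b,\theta))|+C\epsilon$, and part 3 follows. ∎

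**Proof of the upper bounds in Theorem 2.1.** Assumption D implies $\phi(t)\ge c\min\{(t-1)^2,|t-1|\}\ge c(\sqrt t-1)^2$. Hence $H^2\le C\min\{\delta,1\}$ on $\mathcal N_\delta$. The functions $a_C$ and $b$ are increasing, and multiplying their argument by a constant changes them by a factor $\lesssim1$. Apply Theorem 2.2. ∎

**Proof of Proposition 3.1.** Equation (2) now holds with error at most $\eta$, which adds $C\eta^2$ to the right side of (4). The iteration in Lemma A.3 then gives $\epsilon\lesssim\eta+1/S$. Feasibility entered parts 1 and 2 of Lemma A.4 only through $|D(z_i)|\le s$, so those parts hold for $t\ge\Lambda(\eta+1/S)$.

Take $q=\lceil\sqrt{L/\log L}\,\rceil$ and $t=\Lambda^2S^{6/q}(\eta+1/S)$. Starting from $\Psi_K\le C$, we get $\Psi_{K+q}(\Lambda^qt)\le CS^{-3}$. Hence $|D|\le\Lambda^{q+1}t$ on $Q_{2K}$, which is the bound for shares. Integrating (9) along the segment gives the bound for welfare. ∎

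## Appendix B Proofs of Lower Bounds

Here $\theta=\theta_0$, and $y_i$, $y^a$, $y^b$ denote the net prices in markets $x_i$, $x^a$, $x^b$.

### B.1 Perturbations of the Surplus

Let $\mathcal L=\partial_1\cdots\partial_J(\partial_1+\dots+\partial_J)$.

**Lemma B.1.** *Let $\omega$ be smooth and supported in $y^a+[-1,1]^J$, with $\|\mathcal L\omega\|_\infty\le c$ for a small constant $c$. Then $f=f_0+\mathcal L\omega$ is a density with the same moments as $f_0$ up to order $J$, when these exist. Passing from $F_0$ to $F$ changes $\sigma_j(y)$ by $-\partial_j\omega(y)$ for $j\ge1$, and changes $\kappa^{\rm we}$ by $\omega(y^a)-\omega(y^b)$. Under Assumption D,*

$$D_\phi(F\|F_0)\le C\,|\operatorname{supp}\omega|\,\|\mathcal L\omega\|_\infty^2.$$

**Proof.** The density $f_0$ is bounded below on the cube. This gives $f\ge0$ and, since $\phi(t)\le C(t-1)^2$ near $1$, the divergence bound. Integration by parts shows that $\mathcal L\omega$ is orthogonal to polynomials of degree at most $J$.

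Good $j$ is chosen when $u_j=y_j+s$ for some $s>0$ and $u_k<y_k+s$ for the other goods $k$. Integrating $\mathcal L\omega$ over those $u_k$ first gives

$$\int_0^\infty\big(\partial_1+\dots+\partial_J\big)\partial_j\omega(y+s\mathbf 1)\,ds=-\partial_j\omega(y).$$

The welfare formula follows from (9). ∎

Call a smooth $\omega$ *$n$-admissible* if it is supported in $y^a+[-1,1]^J$ and

$$\nabla\omega(y_i)=0\ \text{ for all }i,\qquad\|\mathcal L\omega\|_\infty\lesssim1,\qquad|\operatorname{supp}\omega|\lesssim n/S.$$

By Lemma B.1, $L^{-C}\omega$ then yields a feasible $F$ with $D_\phi(F\|F_0)\le n/S$. For $n<1$, the same conclusion holds for $\sqrt n\,L^{-C}$ times a $1$-admissible function. It therefore suffices to construct $n$-admissible functions with the required effects for all $n\in[1,S]$.

### B.2 Welfare

Let $\varrho=c(n/S)^{1/J}$, with $c<\min\{1,\|y^a-y^b\|_\infty\}$. Apply Markov's inequality at the $O(L)$ dyadic values of $n$. It follows that wpa1, for all $n\in[1,S]$, the cube $y^a+[-\varrho,\varrho]^J$ contains at most $N=\lceil nL^2\rceil$ of the $y_i$.

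Fix a coordinate $j$. Cut each of $[-\varrho,0]$ and $[0,\varrho]$ into $2N$ equal intervals. On each side, select $N$ intervals whose interiors contain no value $y_{ij}-y^a_j$ with $y_i$ in the cube. Define a smooth staircase $s_j$ that starts at zero, rises by $1/N$ inside each selected left interval, falls by $1/N$ inside each selected right interval, and is constant elsewhere. We may arrange that $|s_j'|\le C/\varrho$ and $|s_j''|\le CN/\varrho^2$. Set

$$\omega(y)=\frac\varrho S\prod_{j=1}^Js_j(y_j-y_j^a).$$

Its gradient vanishes at every $y_i$, and $|\mathcal L\omega|\le CN/(S\varrho^J)\le CL^2$. So $\omega$ is $n$-admissible. Its effect on welfare is $\omega(y^a)-\omega(y^b)=\varrho/S=c\,n^{1/J}S^{-1-1/J}$.

### B.3 Shares

We place a bump at the counterfactual and repair the error it causes at each observed market that it touches. Each repair is divided among many rectangles of different shapes, so the errors passed to the next generation of markets are smaller. The repairs first multiply and then die out.

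For a function on $\mathbb R^2$, let $[\psi]$ be the largest of the sup norms of $\partial_1\partial_2\psi$, $\partial_1^2\partial_2\psi$, and $\partial_1\partial_2^2\psi$.

**Lemma B.2.** *Take $S$ i.i.d. points in $\mathbb R^2$ with a bounded density, and let $1\le\nu\le S^{1/100}$. With probability at least $1-CL^{-3/8}$, there is a smooth $\psi$ supported in $[-1,1]^2$ such that $\psi$ and $\nabla\psi$ vanish at every sample point, and*

$$[\psi]\lesssim1,\qquad|\operatorname{supp}\psi|\lesssim\nu^2/S,\qquad\partial_1\psi(0)\ge S^{-1}\exp\sqrt{\tfrac18\log\nu\,\log L}.$$

**Proof.** *Step 1: Rectangles.* Set

$$M=\lceil L^{1/4}\rceil,\quad\lambda=\tfrac12\log M,\quad\rho=e^{\sqrt{\lambda\log\nu}},\quad T=\Big\lceil\frac{2\log\rho}{\lambda}\Big\rceil+8,\quad\Gamma=S^{1/(10M)},\quad v_g=\frac{\rho e^{-\lambda g}}S.$$

Then $T\le C\sqrt L$, and $v_g=S^{-1+o(1)}$ for $0\le g\le T$. All $o(1)$ terms are uniform in $\nu$ and $g$.

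For $1\le s\le M$, let $B_{g,s}$ be the centered rectangle with half-width and half-height

$$\alpha_{g,s}=\begin{cases}S^{-0.6}\,\Gamma^{-s},&g\text{ even},\\S^{-0.8}\,\Gamma^{-s},&g\text{ odd},\end{cases}\qquad\beta_{g,s}=v_g/\alpha_{g,s}.$$

Let $E_g$ be the smallest centered rectangle containing all the $B_{g,s}$. Any translate of $2E_{g+1}$ covers at most a fraction $2S^{-0.1}$ of $B_{g,s}$. To see this, compare widths when $g$ is even and heights when $g$ is odd.

*Step 2: Generations.* Let $\mathcal G_0=\{0\}$. At stage $g$, call a sample point *unused* if it is not in $\mathcal G_0\cup\dots\cup\mathcal G_g$. Let $\mathcal G_{g+1}$ consist of the unused points in

$$O_g=\bigcup_{\xi\in\mathcal G_g}\bigcup_{s\le M}(\xi+B_{g,s}).$$

Conditional on the generations found so far, the unused points are i.i.d. from the original law conditioned to avoid $O_0\cup\dots\cup O_{g-1}$. For $g\le T$, these sets lie in a deterministic square of side $o(1)$. So the conditional density is at most $C$.

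The expected growth factor at stage $g$ is therefore at most $CSMv_g\le\rho e^{(5/2-g)\lambda}$. Hence

$$\mathbb E[\#\mathcal G_g]\le\exp\big\{g(\log\rho+3\lambda)-\lambda g^2/2\big\}.$$

The exponent is always at most $(\log\rho+3\lambda)^2/(2\lambda)\le\log\nu+9\lambda$. At $g=T$ it is at most $-8\lambda\le-\log L$. Note that $e^{9\lambda}\le CL^{9/8}$. By Markov's inequality, except with probability $CL^{-3/8}$, the set $\mathcal G_T$ is empty and the generations contain at most $N=\nu L^2$ points in total.

*Step 3: Separation.* Let $\tau=S^{-0.52}$. For $\xi\in\mathcal G_g$, call an index $s$ *clean* if no point of $\mathcal G_{g+1}$ lies in both $\xi+B_{g,s}$ and another rectangle $\xi+B_{g,s'}$. We claim that the following hold outside a further event of probability $S^{-c}$.

- (a) If $\xi\in\mathcal G_g$ and $\xi'\ne\xi$ belongs to $\mathcal G_0\cup\dots\cup\mathcal G_g$, then $\xi-\xi'\notin2E_g$.
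- (b) Every $\xi\in\mathcal G_g$ has at least $M/2$ clean indices.
- (c) Every point of every generation is at sup-norm distance more than $2\tau$ from all other sample points.

Condition on the history at a stage $g<T$ at which at most $N$ points have been found. The rectangles forming $O_g$ have total area at most $S^{-0.99+o(1)}$. By Step 1, the expected number of pairs violating (a) in generation $g+1$ is at most $S^{0.02-0.1+o(1)}$.

The expected number of pairs of unused points within distance $2\tau$, with one of them in $O_g$, is at most $S^{0.01+o(1)}S\tau^2=S^{-0.03+o(1)}$. The origin violates (c) with probability at most $CS\tau^2$. Any other pair violating (c) is counted at the stage when its first member is found.

For (b), fix $\xi\in\mathcal G_g$. Let $q_i$ be the number of rectangles $\xi+B_{g,s}$ containing the $i$th unused point, and put $Y=\sum_i(q_i-1)_+$. At most $2Y$ indices fail to be clean. A point in $\ell+1$ rectangles lies in $\xi+(B_{g,s}\cap B_{g,s+\ell})$ for some $s$, and this set has area $4v_g\Gamma^{-\ell}$. Therefore

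$$\mathbb E\big[\Gamma^{Y/2}\big]\le\exp\Big(CM\rho\sum_{\ell\ge1}\Gamma^{-\ell/2}\Big)\le2,$$

because $\log\Gamma\ge cL^{3/4}$ while $\log(M\rho)\le C\sqrt{L\log L}$. It follows that $\Pr(Y\ge M/4)\le2\Gamma^{-M/8}=2S^{-1/80}$. Summing over at most $N$ points and $T$ stages proves the claim, since $1/80>1/100$.

*Step 4: Repairing the first derivative.* Fix a smooth $\chi$ with values in $[0,1]$, supported in $(-1,1)$ and equal to $1$ near $0$. Let

$$\zeta_{g,s}(u)=u_1\,\chi(u_1/\alpha_{g,s})\,\chi(u_2/\beta_{g,s}).$$

Since $\alpha_{g,s}\le\beta_{g,s}\le1$, we have $\partial_1\zeta_{g,s}(0)=1$ and

$$|\partial_1\zeta_{g,s}|\le C,\qquad|\zeta_{g,s}|\le\alpha_{g,s},\qquad|\partial_2\zeta_{g,s}|\le C\alpha_{g,s}^2/v_g,\qquad[\zeta_{g,s}]\le C/v_g.\tag{10}$$

For $\xi\in\mathcal G_g$, let $\varphi_\xi$ be the average of $\zeta_{g,s}(\cdot-\xi)$ over the clean indices. Then $\partial_1\varphi_\xi(\xi)=1$. By (a), the functions $\varphi_\xi$ of one generation have disjoint supports. Each vanishes near all sample points outside $\{\xi\}\cup\mathcal G_{g+1}$, and near the origin if $g\ge1$. By (b), $|\partial_1\varphi_\xi|\le C/M\le e^{-\lambda}$ on $\mathcal G_{g+1}$.

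Define

$$\psi_0=v_0\varphi_0,\qquad\psi_g=\psi_{g-1}-\sum_{\xi\in\mathcal G_g}\partial_1\psi_{g-1}(\xi)\,\varphi_\xi.$$

By induction, $\partial_1\psi_g$ equals $v_0$ at the origin, vanishes at all sample points outside $\mathcal G_{g+1}$, and is at most $v_{g+1}$ in absolute value on $\mathcal G_{g+1}$.

As $\mathcal G_T$ is empty, $\tilde\psi=\psi_{T-1}$ has $\partial_1\tilde\psi=0$ at every sample point. Summing (10) over generations gives

$$[\tilde\psi]\le CT,\qquad|\tilde\psi|\le Tv_0S^{-0.6}\le\tau^3,\qquad|\partial_2\tilde\psi|\le CTS^{-1.2}\le\tau^2.$$

*Step 5: Repairing the value and the other derivative.* The function $\tilde\psi$ vanishes near every sample point that belongs to no generation. For each $\xi\in\mathcal G_1\cup\dots\cup\mathcal G_{T-1}$, subtract

$$\big[\tilde\psi(\xi)+\partial_2\tilde\psi(\xi)(u_2-\xi_2)\big]\,\chi\Big(\frac{u_1-\xi_1}\tau\Big)\chi\Big(\frac{u_2-\xi_2}\tau\Big).$$

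By (c), these corrections have disjoint supports, which contain neither the origin nor any other sample point. By Step 4, each has $[\,\cdot\,]\le C$.

The resulting $\psi$ vanishes together with its gradient at all sample points. It satisfies $[\psi]\le CT$ and $\partial_1\psi(0)=\rho/S$, and $\lambda\ge\frac18\log L$ gives the stated lower bound. Its support has area at most $4N(Mv_0+\tau^2)\lesssim\nu^2/S$, because $\log\rho\le(\lambda+\log\nu)/2$. ∎

### B.4 Completion of the Proofs

**Proof of the lower bounds in Theorem 2.1.** Appendix B.2 gives the bound for welfare. For shares, relabel so that the option of interest is good $1$. Apply Lemma B.2 to the first two coordinates of $y_i-y^a$, for $\nu=1$ and for every $\nu=2^{2^k}\le S^{1/100}$ with $k\ge0$. There are $O(\log L)$ such values, so wpa1 the lemma holds for all of them.

Given $n\in[1,S]$, take the largest of these $\nu$ with $\nu\le n^{1/100}$. Then $\log\nu\ge\frac1{200}\log n-1$. Set

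$$\omega(y)=\psi(y_1-y_1^a,\,y_2-y_2^a)\prod_{j\ge3}\chi(y_j-y_j^a).$$

Since both $\psi$ and $\nabla\psi$ vanish at the projected sample points, $\nabla\omega(y_i)=0$ for all $i$. Also $|\mathcal L\omega|\le C[\psi]$. So $\omega$ is $n$-admissible, and $\partial_1\omega(y^a)\ge L^{-1}a_c(n)/S$. ∎

**Proof of Corollary 2.1.** The upper bounds follow from Theorem 2.2 with $H^2\le2$. For the lower bounds, use the constructions with $n=S$, scaled by $L^{-C}$ so that $\|f-f_0\|_\infty\le1/L$. This settles the case $\delta=\infty$.

In the other case, the perturbations are supported in a fixed compact set. On that set $dF_0/dF_*$ is bounded above and away from zero, and the density of $F_*$ is bounded below. Continuity of $\phi$ on $(0,\infty)$ then gives $D_\phi(F\|F_*)\le D_\phi(F_0\|F_*)+o(1)<\delta$ for large $S$. ∎
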